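# HOW MUCH RANDOMNESS DOES THE ALMOST SURE RANDOMIZED CENTRAL LIMIT THEOREM NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davydov and Tempelman proved a central limit theorem (CLT) for almost every realization of every ergodic field with finite variance, observed at $k_n\to\infty$ independent uniform points. We ask how much randomness this requires when the sample may have any law. The windows are cubes of side $n$ in $\mathbb Z^m$.

If $k_n=(\log n)^{o(1)}$ or $k_n=n^m$, then $(1+o(1))\log_2\log n$ random bits suffice, and no scheme with $k_n\le n^m$ uses fewer. The almost sure theorem is strictly more demanding than the unconditional one. For $k_n=n^m$, any number $r_n\gg\log n$ of possible samples is enough for the latter, while the former fails if $r_n=o(\log n\,\log\log\log n)$.

Now let $k_n=(\log n)^{o(1)}$, and require also that conditional second moments converge almost surely for all ergodic fields with $2+\delta$ moments. The optimal coefficient of $\log_2\log n$, understood as an upper limit, becomes $\max(1,2/\delta)$. For $\delta=0$ the optimal order is $\log n$ bits. In continuous time no discrete randomization works.

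## 1. Preliminaries

### 1.1. Outline of the article

Tempelman [T] obtained a CLT for all ergodic fields with $2+\delta$ moments by observing them at random points. Davydov and Tempelman [DT] reduced the assumption to two moments. The independence missing from the field is supplied by the observer, who spends about $mk_n\log_2 n$ random bits. We study how many of these bits are needed.

In §2 we prove a non-degeneracy property of every valid scheme with $k_n\le n^m$. In §3 we give lower bounds for the unconditional CLT, for the almost sure CLT, and for the convergence of second moments. In §4 we construct economical schemes and compare the bounds (Corollary 1). The Appendix treats continuous time and lists what remains open.

### 1.2. Fields and randomizing schemes

Let $T_n=\{0,\dots,n-1\}^m$ and $N=n^m$. A *field* is a real, strictly homogeneous random field $X$ on $\mathbb Z^m$. Put
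$$M_nX=N^{-1}\sum_{t\in T_n}X(t),\qquad \sigma^2=\operatorname{Var}X(0).$$
By the Pointwise Ergodic Theorem (PET), $M_nX\to EX(0)$ a.s. if $X$ is ergodic and integrable.

Let $k_n\uparrow\infty$. A *scheme* is a sequence of random vectors $\tau_n=(\tau_{n,1},\dots,\tau_{n,k_n})\in T_n^{k_n}$, independent of the field. Their laws are arbitrary, but are the same for all fields. Denote by $r_n$ the number of values that $\tau_n$ takes with positive probability. A scheme using $b$ fair bits has $r_n\le2^b$. Put
$$S_n=k_n^{-1/2}\sum_{i=1}^{k_n}\big(X(\tau_{n,i})-M_nX\big).$$

**Definition 1.** A scheme is

- *universal* if $S_n\Rightarrow\mathcal N(0,\sigma^2)$ under $P_{X,\tau}$ for every ergodic field with finite variance;
- *a.s. universal* if, for every such field, $S_n\Rightarrow\mathcal N(0,\sigma^2)$ under $P_\tau$ with $P_X$-probability 1;
- *of class $V_\delta$*, $\delta\ge0$, if it is a.s. universal and $E_\tau S_n^2\to\sigma^2$ a.s. for every ergodic field with $E|X(0)|^{2+\delta}<\infty$.

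Each property implies the preceding one. Independent uniform sampling is of class $V_0$, by [DT, Theorem 1] and the PET.

### 1.3. Earlier work

The variable $e^{iuS_n}$ is a product of functions of the separate sample points. The generator of Gopalan, Kane and Meka [GKM, Theorem 1.1] therefore gives an explicit a.s. universal scheme with $O(\log n\,(\log\log n)^2)$ bits when $k_n\le N$. Vapnik–Chervonenkis theory gives $(m+o(1))\log_2n$ bits non-constructively. Neither argument uses homogeneity, which is the source of the exponential saving below.

Several ingredients are borrowed.

- Averaging over a random set of logarithmic size appears in Alon and Roichman [AR] and, for pointwise convergence, in Bourgain [B1].
- Mean and pointwise convergence are known to differ for very sparse averages [JLW]; see also [MRW].
- The category method in the CLT appears in Volný [Vo].
- The counting step in Theorem 1 follows the seed-length bound for extractors [NZ].
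- The use of Gaussian maxima in Theorem 2 is in the spirit of [B2].
- The counting function in Theorem 3 is that of the weighted strong law [JOP].

### 1.4. Notation

- $P_X$, $P_\tau$, $P_{X,\tau}$ refer to the field, the sample, and both.
- $C,c$ are positive constants independent of $n$.
- $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ and $e(y)=e^{2\pi iy}$.
- For a finitely supported $a$, we write $\hat a(\theta)=\sum_ta(t)e(t\cdot\theta)$ and $\langle a,X\rangle=\sum_ta(t)X(t)$.
- $J_0(x)=\int_0^1e^{ix\cos2\pi\phi}\,d\phi=1-x^2/4+x^4/64-\cdots$. It tends to $0$ at infinity.

We have $S_n=\langle a_n,X\rangle$, where
$$a_n(t)=k_n^{-1/2}\big(\#\{i:\tau_{n,i}=t\}-k_n/N\big)\mathbf 1_{T_n}(t).$$

## 2. A non-degeneracy property of universal schemes

**Lemma 1.** *Let the scheme be universal.*

*(a) $\|a_n\|_2\to1$ and $\|a_n\|_\infty\to0$ in probability.*

*(b) For any probability measures $\nu_n$ on $\mathbb T^m$, the sequence $\int|\hat a_n|^2d\nu_n$ is bounded in probability.*

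*(c) For any positive definite functions $\psi_n$ on $\mathbb Z^m$ with $\psi_n(0)=1$, the sequence $\sup_{t_0}|\sum_t\psi_n(t-t_0)a_n(t)|$ is bounded in probability.*

*Proof.* (a) The i.i.d. standard normal field gives $Ee^{-u^2\|a_n\|_2^2/2}\to e^{-u^2/2}$. Taking $u^2=1,2$, we get $e^{-\|a_n\|_2^2/2}\to e^{-1/2}$ in $L^2$.

The field of i.i.d. signs gives $E\prod_t\cos(a_n(t)/2)\to e^{-1/8}$. For $|y|\le1$ we have $0<\cos y\le e^{-y^2/2-y^4/12}$. So when $\|a_n\|_2\le2$, the product is at most $\exp(-\|a_n\|_2^2/8-\|a_n\|_\infty^4/192)$. Hence $\|a_n\|_\infty\to0$.

(b) Otherwise there are $\eta>0$ and $n_l\to\infty$ with $P(\int|\hat a_{n_l}|^2d\nu_{n_l}>4^l)>\eta$. The function $|\hat a_n|^2$ is even, bounded and continuous, so we may take $\nu_{n_l}$ symmetric and absolutely continuous. The Gaussian field with spectral measure $\sum_l2^{-l}\nu_{n_l}$ is then mixing. For this field, the variance of $S_{n_l}$ given $\tau$ exceeds $2^l$ with probability greater than $\eta$. Thus $S_n$ is not tight, a contradiction.

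(c) If $\psi_n(t)=\int e(t\cdot\theta)\,d\nu_n$, the supremum is at most $\int|\hat a_n|\,d\nu_n$. ∎

For a complex random variable $Z$ put
$$\Gamma(Z)=\operatorname{Var}(\tanh\operatorname{Re}Z)+\operatorname{Var}(\tanh\operatorname{Im}Z),$$
$$D(Z)=\int_0^{1/2}\big(EJ_0(\rho|Z|)-e^{-\rho^2/4}\big)^2d\rho .$$
When $Z=g(\theta)$ and $\theta$ has density $f$ on $\mathbb T^m$, we write $\Gamma_f(g)$ and $D_f(g)$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that $\Gamma(Z)+D(Z)\ge2c_0$ for all $Z$.*

*Proof.* Suppose both terms tend to $0$ along a sequence. Along a subsequence, $|Z|$ then tends in probability to a constant $z\in[0,\infty]$. Hence $J_0(\rho z)=e^{-\rho^2/4}$ for $0<\rho\le1/2$. This excludes $z=\infty$. For finite $z$, the coefficients of $\rho^2$ and $\rho^4$ give incompatible equations. ∎

For a field $Y$, a block $B:T_L\to\{-1,1\}$ and $U\in T_L$, define
$$Y^{B,U}(Ls+l-U)=B(l)Y(s),\qquad s\in\mathbb Z^m,\ l\in T_L.$$
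Then
$$\langle a_n,Y^{B,U}\rangle=\langle c_n,Y\rangle,\qquad c_n(s):=\sum_{l\in T_L}B(l)\,a_n(Ls+l-U).$$
Below, $B$ is random, $U$ is uniform, and $B,U,\tau_n,Y$ are independent. We write $P_c$ for probability with respect to $(B,U,\tau_n)$. Each value of $\tau_n$ produces at most $C_L:=L^m2^{L^m}$ values of $c_n$.

**Proposition 1.** *Let the scheme be universal, with $k_n\le N$, and let $\eta>0$. There exist $L$ and a law of $B$ such that, for all large $n$ and every probability density $f$ on $\mathbb T^m$ with $\int f^2\le\sqrt n$,*
$$P_c\big(\Gamma_f(\hat c_n)\ge c_0\big)\ge1-\eta .$$

*Proof.* **Step 1. Uniformity over sign fields.** Let $\mathcal M$ be the compact metrizable space of laws of $\pm1$-valued fields that are invariant under the global change of sign.

The ergodic laws form a dense $G_\delta$ in $\mathcal M$ (cf. [P]). They form a $G_\delta$ because they are the members of $\mathcal M$ that are extreme among all homogeneous laws. To approximate $\mu\in\mathcal M$, tile the lattice with independent copies of its marginal on a large cube and shift the tiling uniformly.

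Fix $\varepsilon\in(0,1)$. The closed sets
$$\mathcal F_j=\{\mu:\ |Ee^{iuS_n}-e^{-u^2/2}|\le\varepsilon\ \text{ for all } n\ge j \text{ and } u=1,\sqrt2\}$$
cover the ergodic laws. By Baire's theorem, some $\mathcal F_j$ has an interior point $\mu$. Let the law of $B$ be the marginal of $\mu$ on $T_L$.

For any $\pm1$-valued field $Y$, the law of $Y^{B,U}$ belongs to $\mathcal M$. A fixed finite set lies within one block with probability $1-O(1/L)$. On that event, by the symmetry of $B$, the field has the law $\mu$ on this set. Thus for one sufficiently large $L$, all these laws belong to $\mathcal F_j$. That is,
$$|Ee^{iu\langle c_n,Y\rangle}-e^{-u^2/2}|\le\varepsilon\qquad(n\ge j;\ u=1,\sqrt2)\tag{1}$$
for every $\pm1$-valued field $Y$, ergodic or not.

**Step 2. The weights $c_n^2$ are spread out.** It suffices to treat an arbitrary sequence of densities $f=f_n$ with $\int f^2\le\sqrt n$. Let $\theta_1,\theta_2$ be independent with density $f$. Put $Q=\|c_n\|_2^2$. By Lemma 1(a), $Q$ is bounded in probability and $\|c_n\|_\infty\to0$ in probability.

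The function $\psi(s)=|Ee(s\cdot\theta_1)|^2$ is nonnegative and positive definite, and $\sum\psi=\int f^2\le\sqrt n$. The same three properties hold for $\psi(2\,\cdot)$. Let $\psi'$ be either function. Define $\tilde\psi(Ls)=\psi'(s)$ and $\tilde\psi=0$ off $L\mathbb Z^m$. This function is also positive definite.

Since $k_n\le N$, we have $a_n\ge-n^{-1/2}$, so $|a_n|\le a_n+2n^{-1/2}$. Therefore
$$\sup_{s_0}\sum_s\psi'(s-s_0)|c_n(s)|\le L^m\Big(2+\sup_{t_0}\Big|\sum_t\tilde\psi(t-t_0)a_n(t)\Big|\Big).$$
The right side is bounded in probability by Lemma 1(c). Multiplying by $Q\|c_n\|_\infty$, we obtain
$$\sum_{s,s'}c_n(s)^2c_n(s')^2\,\psi'(s-s')\to0\quad\text{in probability}.$$
Now $|Ee(s\cdot(\theta_1\pm\theta_2))|=\psi(s)$ and $|Ee(2s\cdot\theta_1)|=\psi(2s)^{1/2}$. Expand the mean of $|\widehat{c_n^2}(\gamma)|^2$ over $\theta_1,\theta_2$, using the Cauchy–Schwarz inequality in the second case. This gives
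$$\widehat{c_n^2}(\gamma)\to0\ \text{ in probability},\qquad\gamma\in\{2\theta_1,\,2\theta_2,\,\theta_1\pm\theta_2\}.\tag{2}$$

**Step 3. Test fields.** Let $q\in\{0,1,2\}$ and $0\le\rho\le1/2$. With independent uniform phases $\phi_1,\phi_2$, put
$$y(s)=\rho\sum_{l=1}^q\cos2\pi(s\cdot\theta_l+\phi_l).$$
Given the frequencies and phases, let $Y(s)$ be independent signs with means $y(s)$. The field $Y$ is homogeneous. Lindeberg's replacement argument gives
$$E\big[e^{iu\langle c_n,Y\rangle}\mid c_n,y\big]=\exp\Big(iu\langle c_n,y\rangle-\frac{u^2}2\sum_sc_n(s)^2(1-y(s)^2)\Big)+O(Q\|c_n\|_\infty).$$
By (2), $\sum_sc_n(s)^2y(s)^2-Qq\rho^2/2\to0$ in probability. Put $F(\rho)=\int J_0(\rho|\hat c_n|)f$. Averaging over the phases and frequencies, we get, uniformly in $\rho$,
$$Ee^{iu\langle c_n,Y\rangle}=E\big[e^{-u^2Q(1-q\rho^2/2)/2}F(u\rho)^q\big]+o(1).\tag{3}$$

For $q=0$, relations (1) and (3) give $E(e^{-Q/2}-e^{-1/2})^2\le3\varepsilon+o(1)$. Also,
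$$|e^{-\alpha Q/2}-e^{-\alpha/2}|\le2|e^{-Q/2}-e^{-1/2}|\qquad(3/4\le\alpha\le1).$$
So for $u=1$ and $q=1,2$, they give
$$|EF(\rho)^q-e^{-q\rho^2/4}|\le C\sqrt\varepsilon+o(1)$$
with an absolute constant $C$. These two moment estimates imply $ED_f(\hat c_n)\le C\sqrt\varepsilon+o(1)$. Choose $\varepsilon$ small, and apply Markov's inequality and Lemma 2. ∎

## 3. Lower bounds

### 3.1. The unconditional CLT

**Theorem 1.** *Let the scheme be universal, with $k_n\le N$. For every $\eta>0$ there is $c>0$ such that, for all large $n$, every set of at most $c\log n$ values of $\tau_n$ has probability at most $\eta$.*

*In particular, $\liminf r_n/\log n>0$, and the Shannon entropy of $\tau_n$ is at least $(1-o(1))\log_2\log n$ bits.*

*Proof.* Take $L$ and $B$ from Proposition 1. Divide $[-1,1]^2$ into $p$ pieces of diameter less than $\sqrt{c_0}$.

Let $J$ be a set of values of $\tau_n$ with $p^{C_L|J|}\le\sqrt n$. Classify each $\theta\in\mathbb T^m$ by the pieces containing $(\tanh\operatorname{Re}\hat c_n(\theta),\tanh\operatorname{Im}\hat c_n(\theta))$, for all the values of $c_n$ arising from $J$. There are at most $\sqrt n$ classes, so one of them has measure at least $n^{-1/2}$.

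Let $f$ be the uniform density on that class. Then $\int f^2\le\sqrt n$, and $\Gamma_f(\hat c_n)<c_0$ whenever $\tau_n\in J$. Hence $P(\tau_n\in J)\le\eta$.

Apply this to the set of values with probability at least $1/(c\log n)$. It follows that the entropy is at least $(1-\eta)\log_2(c\log n)$. ∎

### 3.2. The almost sure CLT

**Theorem 2.** *If the scheme is a.s. universal and $k_n\le N$, then*
$$\limsup_{n\to\infty}\frac{r_n}{\log n\,\log\log\log n}>0 .$$

We shall build a Gaussian field for which a fixed proportion of the possible sums share a common component of size $\sqrt{\log n/r_n}$. This can be done independently at about $\log\log n$ scales. The largest of these components is bigger by a factor of order $\sqrt{\log\log\log n}$.

*Proof.* Suppose the upper limit is zero. Apply Proposition 1 with $\eta=1/2$.

Let $Y$ be ergodic with finite variance. For each fixed $B$, the field $Y^{B,U}$ with uniform $U$ is also ergodic with finite variance. There are finitely many pairs $(B,U)$, so a.s. universality implies
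$$\lim_{A\to\infty}\sup_nP_c\big(|\langle c_n,Y\rangle|\ge A\big)=0\quad\text{a.s.}\tag{4}$$
We construct a field violating (4).

**Step 1. One scale.** Fix a large $n$. Let $R\le C_Lr_n$ be the number of values of $c_n$. Let $g_1,\dots,g_{2R}$ be the real and imaginary parts of their Fourier transforms. Give $g_j$ the weight $p_j$ equal to half the probability of the corresponding value. Put $h_j=\tanh g_j$. By Proposition 1,
$$\sum_jp_j\operatorname{Var}_fh_j\ge c_0/4\quad\text{whenever }\int f^2\le\sqrt n.\tag{5}$$

Define $\beta=\beta_n>0$ by
$$\beta^2=\min\Big(\frac1{16},\frac{\log n}{128R}\Big).$$
Let $I\subset\mathbb T^m$ be a cube of volume at least $n^{-1/4}$, and let $v\in\{-1,1\}^{2R}$. Denote by $f_{I,v}$ the probability density proportional to $\mathbf 1_Ie^{\beta H}$, where $H=\sum_jv_jh_j$.

Let $\bar H$ be the average of $H$ over $I$. By Jensen's inequality,
$$\int f_{I,v}^2\le|I|^{-2}\int_Ie^{2\beta(H-\bar H)}.$$
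For uniform $v$, the right side has mean at most $|I|^{-1}e^{16\beta^2R}\le n^{3/8}$. So (5) applies to $f_{I,v}$ for at least half of all $v$.

Now let $I$ be random, with any prescribed law on finitely many such cubes. Put
$$w_j(v)=E_I\operatorname{Var}_{f_{I,v}}h_j\in[0,1],\qquad u_j(v)=\tfrac12E_I\int g_j\,(f_{I,v}-f_{I,-v}).$$
Choose $v$ uniformly and $j$ with the weights $p_j$. Then $Ew_j(v)\ge c_0/8$, so $w_j(v)\ge c_0/16$ with probability at least $c_0/16$.

Let the coordinate $v_j$ vary continuously over $[-1,1]$. Since $\tanh$ is increasing and 1-Lipschitz,
$$\frac{\partial}{\partial v_j}\int g_jf_{I,v}=\beta\operatorname{Cov}_{f_{I,v}}(g_j,h_j)\ge\beta\operatorname{Var}_{f_{I,v}}h_j .$$
During this motion the density changes by a factor of at most $e^{4\beta}<3$, and hence so does the variance. Both terms of $u_j$ increase with $v_j$. Therefore flipping $v_j$ changes $u_j(v)$ by at least $\beta w_j(v)/3$.

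It follows that $|u_j(v)|\ge c_0\beta/96$ with probability at least $c_0/32$. Put $c_1=c_0/96$ and fix a suitable $v$. Let $\zeta$ be a fair sign independent of $I$, and let $\theta$ have conditional density $f_{I,\zeta v}$. For one of the two maps $\mathrm p=\operatorname{Re}$ and $\mathrm p=\operatorname{Im}$ we then have
$$P_c\Big(\big|E_{\zeta,\theta}[\zeta\,\mathrm p\,\hat c_n(\theta)]\big|\ge c_1\beta_n\Big)\ge c_1 .\tag{6}$$

**Step 2. Many scales.** Put $d=4m(m+3)$ and $n_l=2^{d^l}$. The function $c_n$ is supported in $[0,n]^m$, and $\|c_n\|_1\le2\sqrt N$. Hence, for large $n$, the oscillation of $\hat c_n$ on a cube of side $n^{-(m+3)}$ is at most $1/n$.

Fix a large $K$ and put $I_K=\mathbb T^m$. For $l=K+1,\dots,2K$ in turn, do the following.

- Apply Step 1 with $n=n_l$ and $I=I_{l-1}$, obtaining a vector $v^l$ and a map $\mathrm p_l$.
- Draw a fresh sign $\zeta_l$, and then a point $\theta_l$ with density $f_{I_{l-1},\zeta_lv^l}$.
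- Let $I_l$ be the dyadic cube of side $n_l^{-(m+3)}$ containing $\theta_l$.

The volume of $I_l$ is $n_{l+1}^{-1/4}$, so the construction can continue. The final point $\theta=\theta_{2K}$ has a density and lies in every $I_l$. Since $n\beta_n\to\infty$, relation (6) gives
$$P_c\Big(\big|E[\zeta_l\,\mathrm p_l\,\hat c_{n_l}(\theta)]\big|\ge c_1\beta_{n_l}/2\Big)\ge c_1,\qquad K<l\le2K.\tag{7}$$

Let $W_{\rm Re},W_{\rm Im}$ be independent isonormal Gaussian processes on the $L^2$ space of this construction. Put
$$Y_K(s)=W_{\rm Re}(\cos2\pi s\cdot\theta)+W_{\rm Im}(\sin2\pi s\cdot\theta),\qquad Z_l=W_{\mathrm p_l}(\zeta_l).$$
Then $Y_K$ is a Gaussian field with variance 1 and a spectral density. The $Z_l$ are independent standard normal variables. For a fixed value of $c_{n_l}$, the expectation in (7) is the covariance of $\langle c_{n_l},Y_K\rangle$ and $Z_l$.

Since $\log\log\log n_l\le2\log K$ for large $K$, our assumption on $r_n$ gives
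$$A_K:=\tfrac12c_1\sqrt{\log K}\,\min_{K<l\le2K}\beta_{n_l}\to\infty .$$
The events $\Omega_l=\{|Z_l|=\max_{l'}|Z_{l'}|\ge\sqrt{\log K}\}$ are a.s. disjoint. Their union has probability at least $1/2$ for large $K$.

Consider the reflection that changes the sign of $Z_l$ and fixes its orthogonal complement. It preserves the Gaussian law and the event $\Omega_l$. On $\Omega_l$, it changes $\langle c_{n_l},Y_K\rangle$ by at least $2A_K$ for every value of $c_{n_l}$ counted in (7). For each such value, the sum has modulus at least $A_K$ either before or after the reflection. Consequently
$$P\Big(\exists n:\ P_c\big(|\langle c_n,Y_K\rangle|\ge A_K\big)\ge c_1/2\Big)\ge\frac14.\tag{8}$$

**Step 3. One field.** Choose $K_j$ with $A_{K_j}\ge4^j$. Put $Y=\sum_j2^{-j}Y_{K_j}$, with independent summands. This Gaussian field has a spectral density, so it is ergodic.

For each $j$, the field $Y'=2^{1-j}Y_{K_j}-Y$ has the same law as $Y$, and $(Y+Y')/2=2^{-j}Y_{K_j}$. By (8),
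$$P\Big(\sup_nP_c\big(|\langle c_n,Y\rangle|\ge2^j\big)\ge c_1/4\Big)\ge\frac18\qquad\text{for all }j.$$
This contradicts (4). ∎

### 3.3. Convergence of second moments

**Theorem 3.** *Let the scheme be of class $V_\delta$, with $k_n\le N/2$ for large $n$. Then, for some $c>0$ and all large $n$,*
$$\max_{j\le n}r_jk_j\ge\begin{cases}c(\log n)^{2/\delta},&\delta>0,\\ n^c,&\delta=0.\end{cases}$$

*Proof.* Put $\gamma=1+\delta/2$, $w_n(t)=E_\tau a_n(t)^2$ and $w(t)=\min(1,\sup_nw_n(t))$. We claim that
$$\#\{t:w(t)>\lambda\}\le C\lambda^{-\gamma},\qquad0<\lambda<1.\tag{9}$$

Otherwise there are $\lambda_j\in(0,1)$ and finite sets $F_j\subset\{w>\lambda_j\}$ with $|F_j|\ge2^j(j/\lambda_j)^\gamma$. Take a symmetric i.i.d. field for which the law of $X(0)^2$ puts mass $2^{-j}(\lambda_j/j)^\gamma$ at $j/\lambda_j$ for each $j\ge1$, and the remaining mass at $0$. Then $E|X(0)|^{2+\delta}=1$.

With probability at least $1/2$, some $t\in F_j$ has $X(t)^2\ge j/\lambda_j$. Choose such a $t$ as a function of $|X|$, and choose $n$ with $w_n(t)>\lambda_j$. Changing the sign of $X(t)$ moves $S_n$ by at least $2\sqrt j$ in $L^2(P_\tau)$. Hence $P(\sup_nE_\tau S_n^2\ge j)\ge1/4$ for every $j$. This is impossible in the class $V_\delta$, and (9) follows.

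Next let $n=16^l$. Apply Lemma 1(c) to $\psi_n(t)=\prod_{i=1}^m(1-8|t_i|/n)_+$. This function has sum $8^{-m}N$ and is at least $2^{-m}$ on $T_{n/16}$. So the proportion of sample points lying in $T_{n/16}$ is at most $4^{-m}+o_P(1)$.

Thus, for large $l$, with probability at least $1/2$, at least half of the sample lies in $T_n\setminus T_{n/16}$. A site sampled $\xi\ge1$ times has $a_n(t)^2\ge\xi/(4k_n)$. Therefore $T_n\setminus T_{n/16}$ contains a set of at most $r_nk_n$ sites on which $w$ sums to at least $1/16$.

For arbitrary large $n$, put $b=\max_{j\le n}r_jk_j$ and $\lambda=1/(32b)$. In each of these disjoint sets with $16^l\le n$, the sites where $w\le\lambda$ contribute at most $1/32$. Hence
$$c\log n\le\sum_tw(t)\mathbf 1\{w(t)>\lambda\}.$$
By (9), the right side is at most $Cb^{\delta/2}$ if $\delta>0$, and at most $C\log(2b)$ if $\delta=0$. ∎

## 4. Economical randomization

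### 4.1. Pools and tables

A *pool* $\Pi$ is a list of $b$ sites, and $\Pi Y$ denotes the average of $Y$ over this list. We first replace the window by a small pool. We then replace independent sampling from the pool by one random choice from a fixed table.

**Lemma 3.** *Let $G$ be a set of integers in $[2,n^*]$, and let $b\ge1$. There are pools $\Pi_n$ in $T_n$, $n\in G$, of size $b$, such that every square integrable field $Y$ satisfies*
$$\sum_{n\in G}E|\Pi_nY-M_nY|^2\le C\,\frac{|G|+\log n^*}{b}\,EY(0)^2 .$$
*Here $C$ depends only on $m$. If $b\le n^m$ for all $n\in G$, each pool may consist of distinct sites.*

*Proof.* Draw the pools independently and uniformly, without replacement if distinct sites are wanted. Let $\Delta_n(\theta)$ be the difference between the averages of $e(t\cdot\theta)$ over $\Pi_n$ and over $T_n$. Hoeffding's inequality [H] holds for both kinds of sampling and gives $E\exp(cb|\Delta_n(\theta)|^2)\le2$.

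The trigonometric polynomial $\Sigma=\sum_{n\in G}|\Delta_n|^2$ has degree less than $n^*$ in each variable. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $(Cn^*)^m$ points. Since $Ee^{cb\Sigma(\theta)}\le2^{|G|}$, Jensen's inequality gives
$$E\sup\Sigma\le C(|G|+\log n^*)/b.$$
Fix pools for which this bound holds, and integrate $\Sigma$ against the spectral measure of $Y$. ∎

**Lemma 4.** *For all $b,k,r$ there is a table of $r$ vectors in $\{1,\dots,b\}^k$ with the following properties. For $x\in\mathbb R^b$ with average $\bar x$, put $S(x)=k^{-1/2}\sum_i(x(\tau_i)-\bar x)$, where $\tau$ is a uniformly chosen row.*

*(a) For every $x$, the distribution function of $S(x)$ is within $C\sqrt{b/r}$ of the one obtained from independent uniform $\tau_i$.*

*(b) If $r\ge kb\log(2b)$, then for every $x$*
$$\big|ES(x)^2-(\overline{x^2}-\bar x^2)\big|\le C\,\overline{x^2}\,\sqrt{kb\log(2b)/r}.$$

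*Proof.* Draw all entries independently and uniformly. Let $\xi\in\mathbb R^b$ be the vector of counts in one row.

The events $\{S(x)\le y\}$ are half-spaces in $\xi$, and half-spaces have VC dimension $b+1$. For a class of VC dimension $d$, the expected maximal deviation of the empirical measure of $r$ independent points is at most $C\sqrt{d/r}$ [Ve, Theorem 8.3.23].

Put $Z=\sqrt{b/k}\,(\xi-k/b)$. Then $S(x)=b^{-1/2}\langle Z,x\rangle$ and $|Z|^2\le kb$. The matrix $EZZ^{\top}$ is the projection orthogonal to the constants. For independent copies $Z_j$, the matrix Bernstein inequality [Tr, §1.6.3] gives
$$E\Big\|\frac1r\sum_jZ_jZ_j^\top-EZZ^\top\Big\|\le C(\sqrt\alpha+\alpha),\qquad\alpha=\frac{kb\log(2b)}r .$$
By Markov's inequality, some table satisfies both bounds. ∎

Put $\chi_{k,A}(x)=\min(x^2,\sqrt k\,|x|)\mathbf 1_{|x|>A}$. This truncation lets us avoid any ergodic theorem for $X^2$ along the pools.

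**Lemma 5.** *Let $X$ be centered and ergodic with finite variance, and let $\Pi_n$ be pools in $T_n$ of size $b_n$. Suppose that a realization of $X$ satisfies $M_nX\to0$ and, for every integer $A\ge1$,*
$$\begin{gathered}\sqrt{k_n}\,(\Pi_nX-M_nX)\to0,\qquad \Pi_n(X^2\mathbf 1_{|X|\le A})\to E[X(0)^2;\,|X(0)|\le A],\\ \limsup_n\Pi_n\chi_{k_n,A}(X)\le E[X(0)^2;\,|X(0)|>A].\end{gathered}\tag{10}$$
*Choose $\tau_n$ from $\Pi_n$ by a table of Lemma 4 whose number of rows, divided by $b_n$, tends to infinity. Then $S_n\Rightarrow\mathcal N(0,\sigma^2)$ under $P_\tau$ for this realization.*

*Proof.* With $y=ux/\sqrt k$, Taylor's formula gives
$$k\big|e^{iy}-1-iy+\tfrac12y^2\mathbf 1_{|x|\le A}\big|\le|u|^3A^3k^{-1/2}+(u^2+2|u|)\chi_{k,A}(x).$$
Average over the pool, let $n\to\infty$, and then let $A\to\infty$. We get
$$z_n:=\Pi_ne^{iuX/\sqrt{k_n}}-1=\frac{iu\,\Pi_nX}{\sqrt{k_n}}-\frac{u^2\sigma^2+o(1)}{2k_n}.$$
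Since $\Pi_nX\to0$, we have $k_n|z_n|^2\to0$. Hence
$$(1+z_n)^{k_n}e^{-iu\sqrt{k_n}\,\Pi_nX}\to e^{-u^2\sigma^2/2}.$$
This is the CLT for independent sampling from the pool, centered at $\Pi_nX$. Lemma 4(a) transfers it to the table. The first relation in (10) changes the centering to $M_nX$. ∎

### 4.2. Construction of schemes

**Theorem 4.** *Let $k_n\uparrow\infty$ and $\varepsilon>0$, and let $\bar r_n$ be positive integers.*

*(a) If $\bar r_n/(k_n\log n)\to\infty$, there is a universal scheme with $r_n\le\bar r_n$.*

*(b) There is an a.s. universal scheme with $r_n=O\big(k_{n^2}^4\log n\,(\log\log n)^{1+\varepsilon}\big)$.*

*(c) Let $k_n=(\log n)^{o(1)}$. For each $\delta>0$ there is a scheme of class $V_\delta$ with $r_n\le(\log n)^{\max(1,2/\delta)+o(1)}$. There is a scheme of class $V_0$ with $r_n\le n^{m+o(1)}$.*

*(d) Let $k_n=N$. If $\bar r_n/\log n\to\infty$, there is a universal scheme with $r_n\le\bar r_n$. There is also an a.s. universal scheme with $r_n=O\big(\log n\,(\log\log n)^{1+\varepsilon}\big)$.*

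Each scheme chooses a uniform row of a table whose length obeys the stated bound. The length may be rounded down to a power of 2, so its logarithm is the number of fair bits used.

*Proof.* We may assume that $X$ is centered, and we ignore finitely many $n$.

(a) Choose $b_n$ with $k_n\log n=o(b_n)$ and $b_n=o(\bar r_n)$. Apply Lemma 3 with $G=\{n\}$ and $n^*=n$. The three fields
$$\sqrt k\,X,\qquad X^2\mathbf 1_{|X|\le A},\qquad\chi_{k,A}(X)\tag{11}$$
have second moments $O(k)$. For $k=k_n$, the difference $\Pi_n-M_n$ applied to each of them therefore tends to $0$ in $L^2$.

By the PET, every subsequence has a further subsequence along which (10) holds a.s. Now apply Lemma 5 and dominated convergence.

(b) Group the integers into the ranges $2^{2^h}\le n<2^{2^{h+1}}$. Let $\kappa_h$ be the largest $k_n$ in the $h$-th range, so that $\kappa_h\le k_{n^2}$ there.

Choose a subset $G_h$ of this range with $|G_h|\le C\kappa_h^22^h$, such that every $n$ in the range has some $n'\in G_h$ with $n'\le n\le n'(1+\kappa_h^{-2})$. By the Cauchy–Schwarz inequality and the PET,
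$$\kappa_h|M_nX-M_{n'}X|^2\le\kappa_h\big((n/n')^m-1\big)M_n(X^2)\to0\quad\text{a.s.}\tag{12}$$

Apply Lemma 3 to $G_h$ with $b_h=\lceil\kappa_h^32^hh^{1+\varepsilon}\rceil$, and put $\Pi_n=\Pi_{n'}$. For each field $Y$ in (11), with $k=\kappa_h$,
$$\sum_{n'\in G_h}E|\Pi_{n'}Y-M_{n'}Y|^2=O(h^{-1-\varepsilon}).$$
This is summable in $h$, so these differences tend to $0$ a.s. Together with (12), the PET and the inequality $\chi_{k_n,A}\le\chi_{\kappa_h,A}$, this gives (10) a.s. Apply Lemma 5 with tables of $\kappa_hb_h$ rows.

(c) The case $\delta>2$ follows from the case $\delta=2$. For $0<\delta\le2$, repeat (b) with
$$b_h=\big\lceil(\kappa_h^32^hh^2)^{2/\delta}\big\rceil$$
and with tables of $\lceil\kappa_h^2b_h\log(2b_h)\rceil$ rows. This scheme is a.s. universal and has the stated size.

Let $E|X(0)|^{2+\delta}<\infty$. Write $X^2=Y'+Y''$, where $Y'=X^2\mathbf 1\{X^2\le b_h\}$. Then
$$EY'(0)^2=O(b_h^{1-\delta/2}),\qquad EY''(0)=O(b_h^{-\delta/2}).$$
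Lemma 3 and the triangle inequality give
$$\sum_{n'\in G_h}\Big(E|(\Pi_{n'}-M_{n'})Y'|^2+E|(\Pi_{n'}-M_{n'})Y''|\Big)=O(\kappa_h^22^hb_h^{-\delta/2})=O(h^{-2}).$$
Hence $\Pi_n(X^2)\to\sigma^2$ a.s. Lemma 4(b) and the first relation in (10) now give $E_\tau S_n^2\to\sigma^2$ a.s.

For $\delta=0$, take $\Pi_n=T_n$ and tables of $\lceil k_n^2N\log(2N)\rceil$ rows. All the required limits follow directly from the PET.

(d) Take an auxiliary scheme from (a) or (b), with statistic $S_n'$. Let its sample size $q=q(h)\le h$ be constant on each range and increase to infinity slowly enough to give the stated bound on $r_n$. Use the sets $G_h$ corresponding to $\kappa_h=q(h)$.

For $n'\in G_h$ put $p=\lfloor\sqrt{n'^m/q}\rfloor$. Let $\Lambda_{n'}$ be a pool of $pq$ distinct sites, given by Lemma 3 with $G=\{n'\}$. The quantities
$$qE|\Lambda_{n'}X-M_{n'}X|^2\le C\sigma^2p^{-1}\log n'$$
are summable over $n'\in\bigcup_hG_h$. By (12), $\sqrt q\,(\Lambda_{n'}X-M_nX)\to0$ a.s.

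Form a new sample by taking every site of $T_n\setminus\Lambda_{n'}$ once and adding $p$ copies of each auxiliary sample point. It has exactly $N$ points and uses no further randomness. Its statistic is
$$S_n=p\sqrt{q/N}\,\big(S_n'-\sqrt q\,(\Lambda_{n'}X-M_nX)\big).$$
Since $p\sqrt{q/N}\to1$, the assertion follows. ∎

### 4.3. Comparison of the bounds

Theorems 1–4 give the following statement.

**Corollary 1.**

*1. Let $k_n=(\log n)^{o(1)}$ or $k_n=n^m$. Every universal scheme needs at least $\log_2\log n-O(1)$ fair bits. Some a.s. universal scheme uses $(1+o(1))\log_2\log n$ bits.*

*2. Let $k_n=n^m$. The bound $r_n=O(\log n\,\sqrt{\log\log\log n})$ is satisfied by some universal scheme and by no a.s. universal scheme.*

*3. Let $k_n=(\log n)^{o(1)}$. For $\delta>0$, the minimum over all schemes of class $V_\delta$ is*
$$\min\ \limsup_{n\to\infty}\frac{\log r_n}{\log\log n}=\max\Big(1,\frac2\delta\Big).$$
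*For the class $V_0$, the quantity $\limsup\log r_n/\log n$ is positive for every scheme, and is at most $m$ for some scheme.*

Thus, for small samples with converging second moments, passing from the moment condition of [T] to that of [DT] increases the number of bits exponentially.

## APPENDIX

### A. Continuous time

Let $T_n=[0,n]^m\subset\mathbb R^m$, let the fields be measurable, and let $M_nX$ be the integral average.

**Theorem 5.** *If $k_n\to\infty$ and each $\tau_n$ takes at most countably many values, then $S_n$ fails to be tight for some mixing Gaussian field.*

*Proof.* For $\theta\in\mathbb R^m$ put
$$\hat a_n(\theta)=k_n^{-1/2}\sum_i\big(e(\tau_{n,i}\cdot\theta)-\omega_n(\theta)\big),$$
where $\omega_n(\theta)$ is the average of $e(t\cdot\theta)$ over $T_n$.

Choose finitely many values of $\tau_n$ with total probability at least $1/2$. By simultaneous Diophantine approximation, there are arbitrarily large $\theta_n$ with $|e(t\cdot\theta_n)-1|\le1/4$ at all points $t$ of these samples. By the Riemann–Lebesgue lemma, we may also require $|\omega_n(\theta_n)|\le1/4$.

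Then $|\hat a_n(\theta_n)|^2\ge k_n/4$ with probability at least $1/2$. Apply the construction in the proof of Lemma 1(b) to the point masses at $\theta_n$. It gives a mixing Gaussian field for which $S_n$ is not tight. This field is mean-square continuous, so it has a measurable version. ∎

### B. Comments

1. The centering $M_nX$ may be replaced by $EX(0)$ in the CLT when $\sqrt{k_n}\,(M_nX-EX(0))\to0$, in probability or a.s. as appropriate. These are the conditions used in [DT]. For a given ergodic field they hold if $k_n$ grows slowly enough, which makes small samples a natural case.

2. The pools and tables are shown to exist but are not explicit. The samples in Theorem 4(d) repeat a few sites many times.

3. Three questions are left open.
   - For $k_n=N$, our bounds for the a.s. CLT agree in the leading number of bits. They leave a gap between $\log n\,\log\log\log n$ and $\log n\,(\log\log n)^{1+\varepsilon}$ possible samples.
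   - We do not know whether a universal scheme with $k_n\le N$ can have $r_n=O(\log n)$.
   - For intermediate sizes such as $k_n=\lfloor\sqrt N\rfloor$, the lower bounds apply, but we have no matching construction.
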